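# Optimal Closed-Form Collision Barriers and Sign Tests for Pairs of Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many polynomials are needed to encode collision avoidance between two ellipsoids of given shapes in $\mathbb R^d$, $d\ge2$. We consider barriers that are sums of truncated polynomials in the relative pose, positive at every collision-free pose and zero at every contact. With no restriction on degrees, the least number of terms is $\lceil \nu/2\rceil$. Here $\nu\le d$ is given explicitly by the multiplicities of the semi-axes, and $\nu=d$ if one body has distinct semi-axes. Unless both bodies are balls, the least number of polynomials whose signs decide disjointness is $\lceil\nu/2\rceil+1$. In three dimensions we give a short two-term barrier that is valid for all shapes. Examples in exact arithmetic illustrate the results.

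## I. INTRODUCTION

Ellipsoids are a standard model for the links of a robot. A potential-based controller for such robots needs, for each pair of links, a differentiable function that is positive while they are apart and vanishes when they touch. A closed formula is attractive, because the control law contains the gradient of this function.

The algebraic approach starts from the criterion of Wang, Wang and Kim [3], which reads separation from the roots of a characteristic polynomial. Jia et al. [4] converted it into explicit sign conditions, and Caravantes et al. [5] obtained a smaller set of conditions. Gilitschenski and Hanebeck [6] treated arbitrary dimension by Sturm sequences. Other methods use a scalar maximization [7], a moving hyperplane [8], or computed closest points [9].

Verginis and Dimarogonas [1] proposed a closed-form barrier for mobile manipulators (see also [2]). They project two links onto the three coordinate planes and use
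$$\delta(\Delta^{xy})+\delta(\Delta^{xz})+\delta(\Delta^{yz}),\tag{1}$$
where $\Delta^s$ is the discriminant of the projected pair and $\delta$ is a truncation such as $\delta(y)=\max\{y,0\}^3$. Section V shows that (1) can be positive at a contact and zero at a collision-free pose. Its form nevertheless raises a natural question: can a sum of truncated polynomials be a correct barrier, and how many terms does it take?

We answer this question for every pair of shapes in every dimension $d\geq 2$. For generic shapes the number is $\lceil d/2\rceil$. We also find the least size of a sign test for given shapes, which is generically $\lceil d/2\rceil+1$. The works [4]–[6] give particular tests. To our knowledge, the optimum over all polynomials was not known for either problem.

The lower bounds build on two existing ideas. The Zariski closure of the boundary of a set can re-enter the set and obstruct simple descriptions of it [10]. Also, a nested sequence of faces forces distinct polynomials in the description of a polytope [11]. Ellipsoids have no such faces, and we use instead nested families of poses at which the characteristic polynomial has more and more double roots.

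Section II collects the background and Section III states the problem. Section IV contains the results and their proofs, Section V gives examples, and Section VI concludes.

## II. PRELIMINARIES

### A. Notation

Fix $d\ge2$ and symmetric positive definite $d\times d$ matrices $A,B_0$, called the *shapes*. A *pose* is a pair $(x,R)\in\mathbb R^d\times SO(d)$. With $B=RB_0R^\top$, the two ellipsoids are
$$\{y:y^\top A^{-1}y\le1\},\qquad \{y:(y-x)^\top B^{-1}(y-x)\le1\}.$$
A pose is *free* if they are disjoint, *overlapping* if their interiors meet, and a *contact* otherwise. The sets of free and contact poses are $\mathcal F$ and $\mathcal C$. Their union is closed. We write $y_+=\max\{y,0\}$ and $\delta(y)=y_+^3$.

### B. The Characteristic Polynomial

Define the monic polynomial of degree $d+1$
$$f(t)=\frac{(1+t)\det(A+tB)-t\,x^\top\operatorname{adj}(A+tB)\,x}{\det B}.\tag{2}$$
Up to a constant factor and the sign of the variable, this is the characteristic polynomial used in [1], [3]. Since $\det B=\det B_0$, its coefficients are polynomials in the pose. It is unchanged by linear changes of coordinates. In coordinates where $B=I$ and $A=\operatorname{diag}(a_1,\dots,a_d)$,
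$$f(t)=\prod_i(t+a_i)\cdot\Big(1+t-t\sum_i\frac{x_i^2}{t+a_i}\Big).\tag{3}$$

The next proposition is known in substance [3], [6], [7]. We include a proof for all $d$.

**Proposition 1.** The roots of $f$ can be labeled so that $\lambda_i<0$ for $i\ge3$, while $\lambda_1,\lambda_2$ are both positive, both negative, or nonreal conjugates. The pose is free if and only if $\lambda_1,\lambda_2$ are positive and distinct. It is a contact if and only if $\lambda_1=\lambda_2>0$.

*Proof.* If $a_1<\dots<a_d$ and all $x_i\ne0$, the values $f(-a_i)$ alternate in sign. Hence $f$ has at least $d-1$ roots in $[-\max a_i,-\min a_i]$, and by continuity this holds in all cases. Since $f(0)>0$, the other two roots have positive product.

The pose is free exactly when $w^\top x>\sqrt{w^\top Aw}+\sqrt{w^\top Bw}$ for some $w\ne0$. It lies in $\mathcal F\cup\mathcal C$ exactly when the same holds with $\ge$. For $\alpha,\beta>0$ we have
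$$(\sqrt\alpha+\sqrt\beta)^2=\min_{t>0}\,(1+1/t)(\alpha+t\beta),$$
and for $t>0$,
$$\max_{w\ne0}\frac{(w^\top x)^2}{w^\top(A+tB)w}=x^\top(A+tB)^{-1}x.$$
The two conditions therefore say that $f(t)<0$, respectively $f(t)\le0$, for some $t>0$. ∎

Symmetric shapes force constant factors of $f$, which we now remove. Let $\alpha_i$ be the distinct eigenvalues of $A$, with eigenspaces $E_i$. Let $\beta_j$ and $E'_j$ be those of $B_0$. Put
$$\mu_{ij}=(\dim E_i+\dim E'_j-d-1)_+,\qquad g(t)=\prod_{i,j}(t+\alpha_i/\beta_j)^{\mu_{ij}},$$
$$\nu=d-\sum_{i,j}\mu_{ij}.\tag{4}$$

**Proposition 2.** The polynomial $g$ divides $f$ at every pose. The maximum over $R$ of the number of distinct eigenvalues of $B^{-1}A$ is $\nu$.

*Proof.* Let $g_R=\prod_a(t+a)^{\operatorname{mult}(a)-1}$, where $a$ runs over the distinct eigenvalues of $B^{-1}A$. By (3), $g_R$ divides $f$.

If $\mu_{ij}>0$, then $E_i\cap RE'_j$ has dimension at least $\mu_{ij}+1$, and $B^{-1}A$ acts on it as $\alpha_i/\beta_j$. Two different such pairs $(i,j)$ share an index, since otherwise their four dimensions would add up to more than $2d$. Their ratios are therefore different, and $g$ divides $g_R$.

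It remains to find $R$ with $\deg g_R\le\deg g$. The rotations that maximize the number of distinct eigenvalues form an open set, on which the eigenvalues and eigenprojections are smooth. Choose $R$ in this set and in general position, so that $\dim(E_i\cap RE'_j)=(\dim E_i+\dim E'_j-d)_+$ for all $i,j$.

Let $a$ be an eigenvalue whose eigenspace $V$ has dimension at least two. Replace $R$ by $e^{sK}R$, with $K$ skew-symmetric. Differentiating $(A-aB)v=0$ at $s=0$ and multiplying by $v^\top$ gives
$$a'(0)=-2a\,\frac{v^\top KBv}{v^\top Bv}\qquad\text{for all }v\in V\setminus\{0\}.$$
As $K$ is arbitrary, the matrix $\Omega=(vv^\top B-Bvv^\top)/(v^\top Bv)$ does not depend on $v$. If $\Omega\neq0$, its range is the plane spanned by $v$ and $Bv$, for every such $v$. This plane must then be $V$, and $BV\subseteq V$. Taking for $v$ an eigenvector of $B$ gives $\Omega=0$, a contradiction.

So $\Omega=0$, and every nonzero $v\in V$ is an eigenvector of $B$, hence also of $A$. Thus $V\subseteq E_i\cap RE'_j$ for some $i,j$ with $a=\alpha_i/\beta_j$, and $\dim V-1\le\mu_{ij}$. Summing over $a$ completes the proof. ∎

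We call $p=f/g$ the *reduced polynomial*. It is monic of degree $\nu+1$, and its coefficients are polynomials in the pose. Only negative roots have been removed, so Proposition 1 also holds for $p$.

### C. Independence of Square Roots

We use the following case of Kummer theory [12, Ch. VI, §8].

**Proposition 3.** Let $s_1,\dots,s_l$ lie in an extension of a field $\mathbb K$ of characteristic zero, with $s_i^2\in\mathbb K\setminus\{0\}$. Suppose that no product of the $s_i^2$ over a nonempty set of indices is a square in $\mathbb K$. Then the $2^l$ square-free monomials in the $s_i$ are linearly independent over $\mathbb K$.

## III. PROBLEM FORMULATION

The polynomials below are real polynomials in the entries of $(x,R)$. Their degrees are arbitrary and their coefficients may depend on the shapes.

**Definition 1.** A *barrier with $l$ terms* is a function $b=\delta(P_1)+\dots+\delta(P_l)$, with polynomials $P_i$, that is positive on $\mathcal F$ and zero on $\mathcal C$.

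Such a function is $C^2$. A continuous motion that starts in $\mathcal F$ cannot leave it without meeting $\mathcal C$. The motion is therefore collision-free if and only if $b$ stays positive along it.

**Definition 2.** Polynomials $P_1,\dots,P_l$ form a *sign test of size $l$* if their sign vector in $\{-,0,+\}^l$ determines whether the pose is free.

This covers every Boolean combination of the conditions $P_i>0$, $P_i=0$ and $P_i<0$.

**Problem 1.** Given the shapes, find the least number of terms of a barrier and the least size of a sign test.

## IV. MAIN RESULTS

Put $n=\nu+1$ and $m=\lceil\nu/2\rceil=\lfloor n/2\rfloor$. By Proposition 2, $\nu=1$ exactly when both bodies are balls. In Sections IV-A and IV-B we assume $\nu\ge2$.

### A. Barrier Design

The discriminant of $p$ vanishes at contacts, but also at free poses where two negative roots coincide. We design a polynomial $P_k$ for each possible number $k=0,\dots,m-1$ of disjoint coincidences.

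Let $\mathcal M_k$ be the set of *matchings* consisting of $k$ disjoint pairs in $\{1,\dots,n\}$, and let $N=|\mathcal M_k|$. Rescale the roots of $p$ by setting
$$\rho=2n\Big(1+\sum_i\lambda_i^2\Big),\qquad z_i=\lambda_i/\rho,\qquad \zeta=\prod_i z_i^2 .$$
For a matching $M$, let $V_M$ be the product of $(z_i-z_j)^2$ over all pairs $i<j$ of indices left unmatched by $M$. Define
$$D_M=\sum_{\{i,j\}\in M}(z_i-z_j)^4,\qquad w_M=V_M\prod_{\{i,j\}\in M}(-z_i-z_j),$$
$$\theta=\zeta^{n+5}\prod_{M\in\mathcal M_{k+1}}D_M,\qquad \varepsilon=\frac{\theta^2}{2N}.$$
Empty sums are $0$ and empty products are $1$. With $M,M'$ ranging over $\mathcal M_k$, set
$$P_k=\rho^L\Big[\varepsilon\sum_M w_M\prod_{M'\ne M}(D_{M'}+\varepsilon)-\frac\theta2\prod_M(D_M+\varepsilon)\Big],\tag{5}$$
where $L$ is large enough to clear the denominators. This is a real symmetric polynomial in the roots, and hence a polynomial in the pose.

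Let $\mathcal G$ be the set of poses at which $p$ has a root in the sector $|\arg\lambda|<\pi/12$. It is open and contains $\mathcal F\cup\mathcal C$. On $\mathcal G$, both $\lambda_1$ and $\lambda_2$ lie in this sector.

**Lemma 1.** A pose in $\mathcal G$ is free if and only if $P_k>0$ for some $k\in\{0,\dots,m-1\}$.

*Proof.* On $\mathcal G$ we have $\operatorname{Re}\lambda_i^2\ge|\lambda_i|^2/2$, so $\rho\ge2n|\lambda_i|$ for all $i$. Consequently
$$0<\zeta\le|z_i|\le\frac1{2n},\qquad |D_M|,\ |V_M|,\ |w_M|\le1 .$$

Call a pair *mixed* if exactly one of its indices is in $\{1,2\}$. For any other pair, $z_i-z_j$ is real or purely imaginary, so $(z_i-z_j)^4\ge0$. For a mixed pair with $i\le2<j$, the number $z_i-z_j$ lies in the sector and has modulus at least $\zeta$. Thus
$$\operatorname{Re}(z_i-z_j)^4\ge\zeta^4/2\ge\zeta^5.$$
In particular $\operatorname{Re}D_M\ge0$ for every matching. Among matchings of a given size, the nonreal $D_M$ occur in conjugate pairs. It follows that $0\le\theta\le\zeta^{n+5}$.

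If $\theta=0$, then $P_k=0$. If $\theta>0$, then $\prod_M(D_M+\varepsilon)>0$, and $P_k$ has the sign of the real number
$$H=\sum_{M\in\mathcal M_k}T_M-\frac\theta2,\qquad T_M=\frac{\varepsilon w_M}{D_M+\varepsilon}.$$
Moreover,
$$\operatorname{Re}D_M\ge\theta\quad\Longrightarrow\quad |T_M|\le\frac{\theta}{2N}.\tag{6}$$
This bound applies to every matching that contains a mixed pair.

Suppose that the pose is not free, so that $z_2=\bar z_1$. Consider any $k$ with $\theta>0$, and a matching $M$ with no mixed pair. If $\{1,2\}\in M$, then $V_M\ge0$ and exactly one factor $-z_i-z_j$ is negative. Otherwise $1$ and $2$ are unmatched, so $V_M\le0$ and all these factors are positive. In both cases $T_M\le0$. Together with (6), this gives $H\le0$.

Suppose now that the pose is free. Let $M_0$ be a matching of largest size with $D_{M_0}=0$, and let $k$ be its size. The roots $\lambda_1,\lambda_2$ are simple, so $M_0$ leaves $1$ and $2$ unmatched, and $k\le m-1$. Maximality gives $\theta>0$.

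For each pair $\{i,j\}$ of indices unmatched by $M_0$, the number
$$(z_i-z_j)^4=D_{M_0\cup\{\{i,j\}\}}$$
is a separate factor of $\theta$. All factors of $\theta$ lie in $(0,1]$. Therefore
$$T_{M_0}=w_{M_0}\ge\zeta^kV_{M_0}^2\ge\theta,\qquad (z_1-z_2)^4\ge\theta .$$
By the second inequality, (6) also applies to matchings that contain $\{1,2\}$. All matchings not yet covered leave $1$ and $2$ unmatched, and have $T_M\ge0$. Hence
$$H\ge\theta-\frac{(N-1)\theta}{2N}-\frac\theta2>0.\qquad∎$$

### B. Families of Poses with Double Roots

For the lower bounds, fix a rotation at which $B^{-1}A$ has $\nu$ distinct eigenvalues $a_1<\dots<a_\nu$. Use the coordinates of (3), keep one coordinate for each eigenvalue, and set the others to zero. A pose is now a vector $x\in\mathbb R^\nu$, and its reduced polynomial is
$$p_x(t)=\omega(t)\Big(1+t-t\sum_{i=1}^\nu\frac{x_i^2}{t+a_i}\Big),\qquad\omega(t)=\prod_{i=1}^\nu(t+a_i).$$
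This is the unique monic polynomial of degree $\nu+1$ with
$$p_x(0)=\omega(0),\qquad p_x(-a_i)=a_i\,\omega'(-a_i)\,x_i^2\quad(1\le i\le\nu).\tag{7}$$

For $k=0,\dots,m-1$, put
$$q_k(t)=\prod_{j=1}^k(t+a_{2j}),\qquad e_k=\nu-1-2k,\qquad h_k=\frac{\omega(0)}{q_k(0)^2}.$$
Let $\mathcal I_k=\{1,\dots,\nu\}\setminus\{2,4,\dots,2k\}$. For $i\in\mathcal I_k$, the number
$$\kappa_i=\frac{q_k(-a_i)^2}{a_i\,\omega'(-a_i)}$$
has sign $(-1)^{i-1}$. We omit its dependence on $k$.

Let $U_k$ be the set of monic real polynomials $r$ of degree $e_k$ with $r(0)>0$ and $\kappa_ir(-a_i)>0$ for all $i\in\mathcal I_k$. It is open and convex in the space of coefficients. It is nonempty, because it contains any $r$ with one root in each interval $(-a_{i+1},-a_i)$, $2k+1\le i\le\nu-1$. If $e_k=0$, then $U_k=\{1\}$.

For $r\in U_k$ and either choice of sign, let
$$u=\pm\sqrt{h_k/r(0)},\qquad y_i=\sqrt{\kappa_ir(-a_i)}\quad(i\in\mathcal I_k).\tag{8}$$
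Define the pose $x=X_k^\pm(r,\sigma)$ by $x_i=0$ for $i\notin\mathcal I_k$ and
$$x_i=y_i\,(a_i+u)\sqrt{1+\frac{\sigma a_i}{(a_i+u)^2}}\qquad(i\in\mathcal I_k).\tag{9}$$
The map $X_k^+$ is analytic on a neighborhood of $U_k\times[0,\infty)$. We use $X_k^-$ only where $\omega(u)\ne0$ and $|\sigma|$ is small. In both cases (7) gives
$$p_x(t)=q_k(t)^2\,r(t)\,\big((t-u)^2-\sigma t\big).\tag{10}$$

By Proposition 1, $X_k^+(r,\sigma)$ is free for $\sigma>0$, a contact for $\sigma=0$, and overlapping for small $\sigma<0$. The same proposition then shows that all roots of $r$ are negative. Hence $X_k^-(r,\sigma)$ is overlapping for all small $|\sigma|$.

**Lemma 2.** Let $e_k\ge1$. Suppose that a real polynomial $\Phi(y,u)$, evaluated by (8) with one fixed sign, vanishes on a nonempty open subset of $U_k$. Then $\Phi$ vanishes at every complex point $(y,u)$ satisfying
$$u^2r(0)=h_k,\qquad y_i^2=\kappa_ir(-a_i)\quad(i\in\mathcal I_k)\tag{11}$$
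for some monic real $r$ of degree $e_k$, whether or not $r\in U_k$.

*Proof.* Let $\mathbb K$ be the field of real rational functions of the coefficients of $r$. The values $r(0)$ and $r(-a_i)$ are distinct affine functions of these coefficients, and each contains the constant coefficient with factor one. They are thus pairwise nonproportional irreducible polynomials. Proposition 3 therefore applies to the functions (8), viewed in the field of fractions of the real analytic functions on a small ball.

Using (11), reduce $\Phi$ to a combination of square-free monomials in $y,u$. The coefficients of this combination lie in $\mathbb K$, with only powers of $r(0)$ as denominators. By Proposition 3 they vanish identically. The same reduction is valid at every solution of (11). ∎

For a polynomial $P(x)$, expanding (9) in $\sigma$ gives
$$P(X_k^\pm(r,\sigma))=\sum_{l\ge0}\frac{\Phi_l(y,u)}{\omega(u)^{2l}}\,\sigma^l ,$$
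with the same real polynomials $\Phi_l$ for both signs. Let $o_k(P)$ be the least $l$ for which $\Phi_l$, evaluated with the sign $+$, is not identically zero on $U_k$. If there is no such $l$, put $o_k(P)=\infty$. In that case $P\circ X_k^+$ vanishes on $U_k\times[0,\infty)$, by analyticity.

**Lemma 3.**

(i) For any finite family of polynomials and any $k$, there is $r\in U_k$ such that each member $P$ vanishes to order exactly $o_k(P)$ at $\sigma=0$ along the curve $\gamma_k^+=X_k^+(r,\cdot)$. If $e_k\ge1$, we can choose $r$ so that this also holds along $\gamma_k^-=X_k^-(r,\cdot)$.

(ii) If $o_k(P)\ge1$, then $o_j(P)=\infty$ for all $k<j\le m-1$.

*Proof.* (i) For $e_k=0$ this is the definition. Let $e_k\ge1$. By Lemma 2, each $\Phi_l$ either vanishes identically for both signs, or has a nowhere dense zero set for both signs. Choose $r$ outside the zero sets of the finitely many leading coefficients, and outside the hyperplanes $r(0)=h_k/a_i^2$.

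(ii) Here $e_k\ge2$. Let $x$ be any value of $X_j^+$. By (10),
$$p_x=q_k^2\,(t+a_{2k+2})^2\,r$$
for a monic real $r$ of degree $e_k$. Put $u=-a_{2k+2}$. Then (7) gives $u^2r(0)=h_k$ and
$$x_i^2=\kappa_ir(-a_i)(a_i+u)^2\qquad(i\in\mathcal I_k),$$
while the other coordinates of $x$ vanish. Set $y_i=x_i/(a_i+u)$ for $i\in\mathcal I_k\setminus\{2k+2\}$, and let $y_{2k+2}$ be a complex square root of $\kappa_{2k+2}\,r(-a_{2k+2})$. Then (11) holds, and $x_i=y_i(a_i+u)$ for all $i\in\mathcal I_k$. Thus $P(x)=\Phi_0(y,u)$, which is zero by Lemma 2. ∎

### C. The Optimal Counts

We can now solve Problem 1.

**Theorem 1.** Consider two ellipsoids of given shapes in $\mathbb R^d$, $d\ge2$, and let $\nu$ be given by (4).

(i) The least number of terms of a barrier is $\lceil\nu/2\rceil$.

(ii) The least size of a sign test is $\lceil\nu/2\rceil+1$, unless both ellipsoids are balls, in which case it is $1$.

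The lower bounds hold even for pure translations, at any fixed rotation for which $B^{-1}A$ has $\nu$ distinct eigenvalues.

*Proof.* For balls of radii $r_1,r_2$, the single polynomial $\|x\|^2-(r_1+r_2)^2$ serves both purposes. Assume $\nu\ge2$.

*Upper bounds.* By Lemma 1, $\sum_{k=0}^{m-1}\delta(P_k)$ is a barrier.

The complement $\mathcal K$ of $\mathcal G$ is closed and consists of overlapping poses. It is therefore compact and disjoint from the closed set $\mathcal F\cup\mathcal C$. Choose $\ell>0$ with $\|x\|\le\ell$ on $\mathcal K$. By the Stone–Weierstrass theorem, there is a polynomial $Q_0$ with $Q_0<-1$ on $\mathcal K$ and $Q_0>0$ on $(\mathcal F\cup\mathcal C)\cap\{\|x\|\le2\ell\}$. For a large integer $J$, the polynomial $Q=Q_0+(\|x\|/\ell)^{2J}$ is negative on $\mathcal K$ and positive on all of $\mathcal F\cup\mathcal C$. By Lemma 1,
$$\mathcal F=\{Q>0\}\cap\bigcup_{k=0}^{m-1}\{P_k>0\},$$
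which is a sign test of size $m+1$.

*Lower bound in (i).* Consider any finite family of polynomials that never has the same sign vector at a free pose and at a contact. The polynomials of a barrier form such a family, and so does a sign test. Choose the curves of Lemma 3(i) for this family.

If every member had $o_k\in\{0,\infty\}$, the sign vector would be constant along $\gamma_k^+$ near $\sigma=0$, which is impossible. So for each $k$ some member $F_k$ satisfies $1\le o_k(F_k)<\infty$. Lemma 3(ii) implies
$$o_k(F_j)=\infty\quad(j<k),\qquad o_k(F_j)=0\quad(j>k).\tag{12}$$
Hence $F_0,\dots,F_{m-1}$ are distinct, and the family has at least $m$ members.

*Lower bound in (ii).* Suppose that a sign test has only $m$ members. They must be $F_0,\dots,F_{m-1}$. Along $\gamma_k^+$ the pose passes from overlapping to free, and by (12) only $F_k$ can change sign there. Thus $o_k(F_k)$ is odd. If $e_k\ge1$, it follows that $F_k$ also changes sign along $\gamma_k^-$, where all poses overlap.

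If $\nu$ is even, take $k=m-1$, so that $e_k=1$. Both vectors $(0,\dots,0,\pm)$ occur at overlapping poses on $\gamma_k^-$. One of them also occurs at free poses on $\gamma_k^+$, a contradiction.

If $\nu$ is odd, take $k=m-2$, so that $e_k=2$. The polynomials $F_j$ with $j<k$ vanish at all poses considered below, so we record only the signs of $(F_k,F_{k+1})$. On $\gamma_k^+$, the contact has signs $(0,s)$ and the nearby free poses have signs $(s_1,s)$, for some $s,s_1\ne0$.

For small $\sigma>0$, the free pose $x^*=X_{k+1}^+(1,\sigma)$ has $F_k=0$ and $F_{k+1}\ne0$. Its signs differ from those of the contact, so they are $(0,-s)$.

The polynomial $r_\eta=(t+a_{\nu-1})^2-\eta^2$ lies in $U_k$ for small $\eta>0$. As $\eta\to0$, we have $X_k^+(r_\eta,\sigma)\to x^*$. Indeed, the polynomials (10) converge to $p_{x^*}$, and (7) determines the nonnegative coordinates continuously. The function $F_k\circ X_k^+$ is analytic and not identically zero on the connected set $U_k\times(0,\infty)$, so it is nonzero on a dense subset. Some free pose near $x^*$ therefore has signs $(s_2,-s)$, with $s_2\ne0$.

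Finally, the overlapping poses on $\gamma_k^-$ realize both $(+,s_3)$ and $(-,s_3)$, for some $s_3\in\{s,-s\}$. One of these equals $(s_1,s)$ or $(s_2,-s)$, a contradiction. ∎

**Remark 1.** The theorem counts polynomials and says nothing about evaluation cost. The polynomials (5) have very large degree, and $Q$ depends on the shapes through an approximation argument.

**Remark 2.** For $d=3$, formula (4) and Theorem 1 give the following values.

| Shapes | $\nu$ | Barrier terms | Size of sign test |
|---|---|---|---|
| Two balls | 1 | 1 | 1 |
| A ball and a nonspherical spheroid | 2 | 1 | 2 |
| Every other pair | 3 | 2 | 3 |

### D. A Closed Form in Three Dimensions

For $d=3$ there is a much simpler choice than (5). Write $f=t^4+c_3t^3+c_2t^2+c_1t+c_0$. Its discriminant $\Delta=\prod_{i<j}(\lambda_i-\lambda_j)^2$ is given by
$$27\Delta=4(c_2^2-3c_1c_3+12c_0)^3-(72c_0c_2+9c_1c_2c_3-27c_1^2-27c_0c_3^2-2c_2^3)^2 .$$
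We pair it with the classical cubic seminvariant of the quartic,
$$S=-c_3^3+4c_2c_3-8c_1 .$$

**Theorem 2.** For any two ellipsoids in $\mathbb R^3$:

(i) The function $b=\delta(\Delta)+\delta(S)$ is a barrier, and $b\to\infty$ as $\|x\|\to\infty$, uniformly in $R$.

(ii) The ellipsoids are disjoint if and only if
$$(\Delta>0\ \text{ or }\ S>0)\quad\text{and}\quad(c_2\le0\ \text{ or }\ c_1c_3\le0).$$

*Proof.* Vieta's formulas give
$$S=(\lambda_1+\lambda_2-\lambda_3-\lambda_4)\big[(\lambda_1-\lambda_2)^2-(\lambda_3-\lambda_4)^2\big].\tag{13}$$
The first factor is positive whenever $\operatorname{Re}\lambda_1>0$.

(i) At a free pose, $\Delta>0$ unless $\lambda_3=\lambda_4$, and in that case $S>0$ by (13). At a contact, $\lambda_1=\lambda_2$, so $\Delta=0$ and $S\le0$. By (2), each $c_i$ is at most quadratic in $x$, and $c_3=1+\operatorname{tr}(B^{-1}A)-x^\top B^{-1}x$. Hence $S=(x^\top B^{-1}x)^3+O(\|x\|^4)$ as $\|x\|\to\infty$, uniformly in $R$.

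(ii) Since $c_0>0$ and $f$ has a negative root, the pattern $c_1<0$, $c_2>0$, $c_3<0$ is impossible. The second clause thus says that not all coefficients are positive. A free pose satisfies it because $f$ has a positive root, and satisfies the first clause by (i).

Conversely, if $\operatorname{Re}\lambda_1\le0$, all coefficients are positive and the second clause fails. If $\operatorname{Re}\lambda_1>0$ and the pose is not free, then $\lambda_2=\bar\lambda_1$. This gives $\Delta\le0$ and $S\le0$, so the first clause fails. ∎

**Remark 3.** The controller of [1] saturates each barrier so that links outside the sensing range have no effect. This step remains available for $b$. By Theorem 2(i) and compactness, $b$ has a positive infimum over $\|x\|\ge\ell$ whenever $\ell$ exceeds the sum of the largest semi-axes of the two bodies. We make no claim here about the convergence of that controller.

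## V. NUMERICAL EXAMPLES

All values below are exact. Each planar discriminant in (1) is a positive multiple of the discriminant of (2) for the projected pair.

*A collision missed by (1).* Take $A=36I$, $B=I$ and $x=(2,3,h)$. These balls, of radii $6$ and $1$, touch at $h=\pm6$. For every $h$, their projections on the $xy$-plane have characteristic polynomial $(t+36)(t^2+24t+36)$, which has three distinct real roots. Hence (1) stays above a positive constant while the small ball passes through the large one. In Theorem 2, $\Delta=0$ and
$$S=(\|x\|^2+35)(\|x\|^2-25)(\|x\|^2-49),$$
so $b$ vanishes at both contacts.

*A free pose rejected by (1).* Two unit balls with $x=\tfrac43(1,1,1)$ are disjoint. Each projected pair has characteristic polynomial $(t+1)(t^2-\tfrac{14}9t+1)$, whose discriminant is negative. Hence (1) is zero.

*The roles of the two terms.* Take $A=\operatorname{diag}(1,2,4)$ and $B=I$.

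| $x$ | Roots of $f$ | Pose | $\Delta$ | $S$ |
|---|---|---|---|---|
| $(0,\sqrt6,0)$ | $1,\,2,\,-1,\,-4$ | free | $540^2$ | $-64$ |
| $(\sqrt2,0,\sqrt5)$ | $1,\,2,\,-2,\,-2$ | free | $0$ | $7$ |
| $(0,0,3)$ | $2,\,2,\,-1,\,-2$ | contact | $0$ | $-7$ |

The second pose lies on the hyperbola $x_2=0$, $x_3^2-2x_1^2=1$, which contains the curve $X_1^+$. By Lemma 3(ii), every polynomial that vanishes at all contacts also vanishes at this free pose.

## VI. CONCLUSIONS AND FUTURE WORKS

For every pair of given ellipsoidal shapes, we found the least number of truncated polynomials in a collision barrier and the least number of polynomial signs that decide disjointness. In three dimensions, the discriminant and one cubic in the characteristic coefficients give a barrier for all shapes.

Two questions remain. The first is the smallest degree of an optimal barrier in higher dimensions. The second concerns sign tests that are polynomial in the shapes as well as the pose. For $d=3$, Theorems 1 and 2 show that the least size of such a test is three or four, and we have not decided which.

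## REFERENCES

[1] C. K. Verginis and D. V. Dimarogonas, "Robust decentralized abstractions for multiple mobile manipulators," arXiv:1703.08692, 2017.

[2] C. K. Verginis and D. V. Dimarogonas, "Closed-form barrier functions for multi-agent ellipsoidal systems with uncertain Lagrangian dynamics," *IEEE Control Systems Letters*, 2019.

[3] W. Wang, J. Wang, and M.-S. Kim, "An algebraic condition for the separation of two ellipsoids," *Computer Aided Geometric Design*, vol. 18, pp. 531–539, 2001.

[4] X. Jia, Y.-K. Choi, B. Mourrain, and W. Wang, "An algebraic approach to continuous collision detection for ellipsoids," *Computer Aided Geometric Design*, vol. 28, pp. 164–176, 2011.

[5] J. Caravantes, G. M. Diaz-Toca, M. Fioravanti, and L. Gonzalez-Vega, "Solving the interference problem for ellipses and ellipsoids: New formulae," *Journal of Computational and Applied Mathematics*, 2022.

[6] I. Gilitschenski and U. D. Hanebeck, "A direct method for checking overlap of two hyperellipsoids," *Sensor Data Fusion: Trends, Solutions, Applications*, 2014.

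[7] J. W. Perram and M. S. Wertheim, "Statistical mechanics of hard ellipsoids. I. Overlap algorithm and the contact function," *Journal of Computational Physics*, vol. 58, 1985.

[8] R. Funada et al., "Collision avoidance for ellipsoidal rigid bodies with control barrier functions designed from rotating supporting hyperplanes," arXiv:2308.12073, 2023.

[9] Y.-H. Chen, S. Liu, W. Xiao, M. Otte, and C. Belta, "GJK-CBF: Control barrier functions for convex rigid body collision avoidance on SE(3)," arXiv:2610.04910, 2026.

[10] C. Andradas, L. Bröcker, and J. M. Ruiz, *Constructible Sets in Real Geometry*. Springer, 1996.

[11] M. Grötschel and M. Henk, "The representation of polyhedra by polynomial inequalities," *Discrete & Computational Geometry*, vol. 29, 2003.

[12] S. Lang, *Algebra*, 3rd ed. Springer, 2002.
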